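\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}
\begin{center}
{\Large\bf A short proof of the limit theorems for\\[1mm] grouped empirical likelihood}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}\noindent{\bf Abstract}

Grouped empirical likelihood (GEL) splits $N=nm$ i.i.d.\ observations into $n$ groups of size $m$ and uses one weight per group. Wang and Xiong state that, for smooth estimating equations, it has the first order behavior of ordinary empirical likelihood as $n\to\infty$, whatever the value of $m$. This paper gives a short proof without Lagrange multipliers. One elementary inequality bounds the log-likelihood ratio statistic from below, one explicit choice of weights bounds it from above, and Pythagoras' theorem then yields asymptotic normality and Wilks' theorem. We assume a unique root, a finite nonsingular covariance matrix, a dominated continuous first derivative, and a Jacobian of full rank. As in the original proof, the estimator is a local minimizer, and the test statistic is centered at its minimum in overidentified models. Global minimizers over compact sets are also covered when the estimating function is continuous and dominated there.

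\vspace{5mm}\noindent{\bf KEY WORDS:} estimating equation; group size; signed root; Wilks' theorem.

\section{Introduction}

Empirical likelihood (EL) goes back to Owen \cite{owen88}. For estimating equations, Qin and Lawless \cite{ql} proved that the maximum EL estimator is asymptotically normal and that the likelihood ratio obeys Wilks' theorem. Newey and Smith \cite{ns} treated global optimizers under weaker smoothness and moment conditions. Hjort et al.\ \cite{hmv} gave a proof of Wilks' theorem through the dual problem, valid for triangular arrays under a convex hull condition. Peng and Schick obtained a deterministic quadratic approximation \cite{ps13} and based the estimation theory on a uniform local expansion \cite{ps18}. These arguments all rest on an analysis of the Lagrange multiplier.

With massive data it is cheaper to apply EL to group averages of the estimating function. Block averages were used by Kitamura \cite{kit} for dependent data. Liu et al.\ \cite{lcy} proposed them for massive data and stated limit theorems under conditions modeled on \cite{ns}. Wang and Xiong \cite{wx} arrived at the same criterion, up to a constant factor, and called it grouped empirical likelihood (GEL). Their main result \cite[Theorems 1 and 2]{wx} is that both conclusions of Qin and Lawless survive grouping with no restriction on the group size $m$.

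The proof in \cite{wx} follows \cite{ql}. It expands the multiplier on a sphere of radius $N^{-1/3}$, differentiates it in the parameter, and inverts a joint system of score equations. Wilks' theorem takes further expansions, separately for exactly identified and overidentified models. For large $m$ this route meets a real obstacle, since the multiplier need not exist on that sphere (Remark \ref{rem:hull}).

In this paper we prove both theorems directly from the definition of GEL. The key observation is that weights with a bounded log-likelihood ratio can move a standardized sum by only a bounded amount, and cannot disturb the law of large numbers. Both facts are instances of one inequality (Lemma \ref{lem:ineq}). When they are inserted into the constraint, they give consistency, the $\sqrt N$ rate and the sharp lower bound in a single step. The matching upper bound comes from solving a linear equation. Thus no multiplier, convex hull argument or score equation is needed, and there are no cases according to $m$ or the number of equations. Second moments are used only at the true parameter, so the third moments and second derivatives assumed in \cite{wx} can be dropped. The only results we quote in the proofs are the classical central limit theorem, the classical uniform law of large numbers, and a textbook criterion for uniform integrability.

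Several ingredients have precedents. The closest in method are Duchi et al.\ \cite{dgn} and Namkoong \cite{nam}, who work with the weights themselves to obtain confidence regions for functionals. Linear trial weights appear in \cite{nam} and are those of Euclidean likelihood \cite{owen91}. Lemma \ref{lem:ineq} is a transportation inequality of Bernstein type (compare \cite{tm}), and for weights above one its scalar step is a known bound on the Lambert function \cite{chat}. The passage from a quadratic approximation to the estimator is standard \cite{pp,ps18}. What we add is the use of this inequality to localize the estimator and to bound the likelihood at the same time, for every group size.

Section \ref{sec:el} fixes notation and recalls the classical results. Section \ref{sec:gel} states the two main theorems and compares them with those of \cite{wx}. Section \ref{sec:two} records a consequence for two samples, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

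\section{Empirical likelihood}\label{sec:el}

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Let $X_1,\dots,X_N$ be independent copies of $X$. Let $g(x,\theta)\in\R^r$ be measurable in $x$, where $\theta\in\Theta\subset\R^p$ and $r\ge p$. As in \cite{wx}, the true value $\theta_0$ is defined as the \emph{unique} solution of $\E g(X,\theta)=0$. Write $\dot g=\partial g/\partial\theta'$ and
\[
\Sigma=\E\{g(X,\theta_0)g(X,\theta_0)'\},\qquad D=\E\dot g(X,\theta_0),\qquad V=(D'\Sigma^{-1}D)^{-1}.
\]
The EL ratio $R(\theta)$ is the largest value of $\prod_i Np_i$ over probability vectors satisfying $\sum_ip_ig(X_i,\theta)=0$. Under the regularity conditions of \cite{ql}, its maximizer $\hat\theta_{EL}$ over the ball $\|\theta-\theta_0\|\le N^{-1/3}$ satisfies
\[
\sqrt N(\hat\theta_{EL}-\theta_0)\dto\mathcal N(0,V),\qquad
-2\log\{R(\theta_0)/R(\hat\theta_{EL})\}\dto\chi^2_p.
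\]
We do not use these results. They are the case $m=1$ of the theorems below.

\section{Grouped empirical likelihood}\label{sec:gel}

Let $N=nm$. Partition the sample, independently of its values, into $n$ groups $\{X_{i1},\dots,X_{im}\}$. All limits are taken as $n\to\infty$, with $m=m_n$ an arbitrary sequence of positive integers.

GEL gives each member of group $i$ the same probability $q_i$. It is convenient to put $w_i=Nq_i$ and to define
\[
\mathcal W=\Big\{w\in(0,\infty)^n:\sum_{i=1}^n w_i=n\Big\},\quad
L(w)=-2\sum_{i=1}^n\log w_i,\quad
P_wf=\frac1N\sum_{i=1}^n\sum_{j=1}^m w_if(X_{ij}).
\]
Thus $P_1f$, with all $w_i=1$, is the sample mean of $f$. Call $w\in\mathcal W$ \emph{feasible} at $\theta$ if $P_wg(\cdot,\theta)=0$. The GEL ratio $R_G(\theta)$ is the largest value of $\prod_iw_i^m$ over feasible weights, so that
\begin{equation}\label{eq:def}
\ell(\theta):=\frac{-2\log R_G(\theta)}{m}=\min\{L(w):w\in\mathcal W,\ P_wg(\cdot,\theta)=0\}.
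\end{equation}
We set $\ell(\theta)=\infty$ if no weights are feasible. The multiplier formula in \cite{wx} is obtained by solving \eqref{eq:def}. We work under three conditions.

\begin{enumerate}[label={},leftmargin=*]
\item \textbf{Condition A.} $\Sigma$ is finite and positive definite.
\item \textbf{Condition B.} On a closed ball $B\subset\Theta$ of positive radius centered at $\theta_0$, the map $g(x,\cdot)$ is continuously differentiable and $\|\dot g(x,\theta)\|\le H(x)$, where $\E H(X)<\infty$.
\item \textbf{Condition C.} $D$ has rank $p$.
\end{enumerate}

These are Conditions 1--4 of \cite{wx} without the requirements on $\|g\|^3$ and on the second derivative of $g$. The GEL estimator $\hat\theta$ may be any one of the following:
\begin{enumerate}[label=(\alph*)]
\item a minimizer of $\ell$ over the ball $\|\theta-\theta_0\|\le N^{-1/3}$, or over any larger closed ball in $B$;
\item a minimizer over $\Theta$, when $\Theta$ is compact, $g(x,\cdot)$ is continuous on $\Theta$, and $\E\sup_{\theta\in\Theta}\|g(X,\theta)\|<\infty$;
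\item a minimizer over an arbitrary $\Theta$, provided that it exists and lies in $B$ with probability tending to one.
\end{enumerate}
The first choice in (a) is the estimator analyzed in \cite[Lemma 1]{wx}. The minima in \eqref{eq:def}, (a) and (b) are attained, because $\prod_iw_i$ is continuous and the set of feasible pairs $(\theta,w)$ is compact once zero weights are allowed.

\begin{theorem}\label{thm:1}
Under Conditions A--C, for any sequence $m=m_n$ and $\hat\theta$ as in (a), (b) or (c),
\[
\sqrt N(\hat\theta-\theta_0)\dto\mathcal N(0,V)\quad\text{as }n\to\infty.
\]
\end{theorem}

\begin{theorem}\label{thm:2}
Under the assumptions of Theorem \ref{thm:1},
\[
\ell(\theta_0)-\ell(\hat\theta)\dto\chi^2_p,\qquad
\ell(\theta_0)\dto\chi^2_r,\qquad
\ell(\hat\theta)\dto\chi^2_{r-p},
\]
where $\chi^2_0=0$. In particular, $-2\log R_G(\theta_0)/m\dto\chi^2_p$ when $r=p$.
\end{theorem}

The first two remarks explain why the statements in \cite{wx} have to be read as they are in the proofs given there. The third shows the difficulty caused by large groups.

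\begin{remark}
Theorem 2 of \cite{wx} is printed as $-2\log R_G(\theta_0)/m\dto\chi_p^2$ for all $r\ge p$. For $r>p$, its proof redefines this statistic as $\ell(\theta_0)-\ell(\hat\theta)$. The centering is necessary, since $\ell(\theta_0)$ has the limit $\chi^2_r$.
\end{remark}

\begin{remark}
Algorithm 1 of \cite{wx} minimizes over all of $\Theta$. The proviso in (c) is then necessary for the conclusion of Theorem \ref{thm:1}, and local conditions do not imply it. Take $X\sim\mathcal N(0,I_2)$, $\Theta=\R$ and $g(x,\theta)=x-\gamma(\theta)$, where $\gamma(\theta)=(\theta,0)'$ for $|\theta|\le1$ and $\gamma$ maps $\{|\theta|>1\}$ onto $\R^2\setminus\{0\}$. Conditions 1--4 of \cite{wx} hold with the unique root $\theta_0=0$. Yet the global minimizers are the points where $\gamma(\theta)$ equals the sample mean, and almost surely they all have $|\theta|>1$.
\end{remark}

\begin{remark}\label{rem:hull}
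Take $X\sim\mathcal N(0,1)$, $g(x,\theta)=x-\theta$ and $m=n^3$. The group means are uniformly $O_p(n^{-3/2}\sqrt{\log n})$, whereas $N^{-1/3}=n^{-4/3}$. With probability tending to one, no weights are feasible at $\theta=\pm N^{-1/3}$, and there is no multiplier to expand. Such points need no attention in our proof.
\end{remark}

\section{Two-sample GEL}\label{sec:two}

Let $r=p$. Consider independent samples from $X$ and $Y$, of sizes $N_1=n_1m$ and $N_2=n_2m$, with true parameters $\theta_{x0}$ and $\theta_{y0}$. Let $\ell_x$ and $\ell_y$ be the corresponding functions \eqref{eq:def}, and let $\pi_0=\theta_{y0}-\theta_{x0}$. Maximizing the product of the two likelihoods subject to $\theta_y-\theta_x=\pi_0$, with $\theta_x$ in a closed ball $B$ centered at $\theta_{x0}$, gives
\begin{equation}\label{eq:two}
\frac{-2\log R_G(\pi_0)}m=\min_{\theta\in B}\{\ell_x(\theta)+\ell_y(\theta+\pi_0)\}.
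\end{equation}

\begin{theorem}\label{thm:3}
Suppose that Conditions A--C hold for $X$ on $B$ and for $Y$ on $B+\pi_0$. If $n_1,n_2\to\infty$ and $n_1/n_2\to c\in(0,\infty)$, then \eqref{eq:two} converges in distribution to $\chi^2_p$, for any sequence of group sizes $m$.
\end{theorem}

This is the counterpart of \cite[Theorem 3]{wx}. It concerns the constrained maximum \eqref{eq:two}, and we make no claim about the one-multiplier system used for computation in \cite{wx}. We do not need the Cram\'er condition imposed there. We do assume nonsingular Jacobians, which Conditions 5--8 of \cite{wx} do not list. For means, where $g(x,\theta)=x-\theta$, this assumption is automatic. In that case $B$ may also be replaced by $\R^p$, because the sum in \eqref{eq:two} is convex and, by the proof, its minimizer is interior to $B$ with probability tending to one.

\section{Conclusion}\label{sec:con}

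Under Conditions A--C, the first order theory of GEL reduces to one statement, Lemma \ref{lem:quad}. Within $B$, the function $\ell$ is bounded in probability exactly at points within $O_p(N^{-1/2})$ of $\theta_0$, and there it is asymptotically a least squares criterion. That criterion does not depend on the partition, which explains why grouping costs nothing to first order. The group size plays a role only in the truncation arguments of Lemma \ref{lem:prob}.

\appendix
\section{Appendix}

Replacing $g$ by $\Sigma^{-1/2}g$ changes neither $\ell$ nor $V$. After also translating the parameter, we may therefore assume that $\Sigma=I$ and $\theta_0=0$. Random quantities need only be defined on events whose probability tends to one. For nonmeasurable choices of minimizers, probabilities are outer probabilities. Put
\[
z_i=\frac1{\sqrt N}\sum_{j=1}^mg(X_{ij},0),\qquad Z=\sum_{i=1}^nz_i.
\]
Since $Z$ is the standardized sum over the whole sample, $Z\dto\mathcal N(0,I_r)$.

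We use three lemmas. The first is deterministic, and the other two assume Conditions A--C.

\begin{lemma}\label{lem:ineq}
For all $w\in\mathcal W$ we have $L(w)\ge0$, and for all vectors $y_1,\dots,y_n$,
\[
\Big\|\sum_i(w_i-1)y_i\Big\|\le\Big\|\sum_iy_iy_i'\Big\|^{1/2}L(w)^{1/2}+\frac12L(w)\max_i\|y_i\|.
\]
\end{lemma}

\begin{lemma}\label{lem:prob}
(i) $\sum_iz_iz_i'=I+o_p(1)$ and $\max_i\|z_i\|=o_p(1)$.

(ii) Let $f(x,\theta)$ be vector or matrix valued, measurable in $x$, and continuous in $\theta$ on a compact set $K\subset\R^p$. Suppose that $\|f(x,\theta)\|\le F(x)$ and $\E F(X)<\infty$. For any random $w\in\mathcal W$ with $L(w)=O_p(1)$,
\[
\sup_{\theta\in K}\|P_wf(\cdot,\theta)-\E f(X,\theta)\|=o_p(1).
\]
\end{lemma}

\begin{lemma}\label{lem:quad}
Let $\theta=\theta_n$ be random points of $B$, and let $u=\sqrt N\theta$. If one of $\ell(\theta)$ and $u$ is $O_p(1)$, then so is the other, and
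\[
\ell(\theta)=\|Z+Du\|^2+o_p(1).
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:ineq}}
\begin{proof}
Define the signed roots $b_i=\operatorname{sgn}(w_i-1)\{2(w_i-1-\log w_i)\}^{1/2}$. As $\sum_iw_i=n$, we have $\sum_ib_i^2=L(w)$. Taylor's formula, for $\log$ at $1$ and for $\exp$ at $0$, gives
\[
b_i=(w_i-1)/\alpha_i=\sqrt{\beta_i}\,\log w_i
\]
with $\alpha_i$ and $\beta_i$ between $1$ and $w_i$. Hence $\log w_i\le b_i\le w_i-1$, whether $w_i\ge1$ or $w_i<1$. The two ends differ by $b_i^2/2$, so $|w_i-1-b_i|\le b_i^2/2$. The lemma now follows from the triangle inequality and the operator norm bound $\|\sum_ib_iy_i\|^2\le\|\sum_iy_iy_i'\|\sum_ib_i^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:prob}}
\begin{proof}
(i) Let $U_k=\|k^{-1/2}\sum_{j\le k}g(X_j,0)\|^2$, so that $n\|z_i\|^2$ is distributed as $U_m$. Then $U_k\dto\chi^2_r$ and $\E U_k=r$ for every $k$. Nonnegative integrable variables that converge in distribution, with means converging to the finite mean of the limit, are uniformly integrable \cite[Theorem 3.6]{bill}. Thus
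\[
\epsilon(T):=\sup_k\E[U_k\mathbb I\{U_k>T\}]\to0\quad\text{as }T\to\infty.
\]
The matrices $z_iz_i'$ are independent with mean $I/n$. Split each according to whether $n\|z_i\|^2\le T$. Bounding the truncated parts by variances and the remaining parts by first moments, we get
\[
\E\Big\|\sum_iz_iz_i'-I\Big\|\le\frac T{\sqrt n}+2\epsilon(T),\qquad
\E\max_i\|z_i\|^2\le\frac Tn+\epsilon(T).
\]
Take $T=n^{1/4}$.

(ii) For $w=1$ this is the classical uniform law of large numbers \cite[Theorem 2]{jen}. In general,
\[
\sup_{\theta\in K}\|P_wf(\cdot,\theta)-P_1f(\cdot,\theta)\|\le\sum_i|w_i-1|F_i,\qquad F_i=\frac1N\sum_jF(X_{ij}).
\]
Truncation of $F$ at $\sqrt n$ gives $\E\max_iF_i\le n^{-1/2}+\E[F(X)\mathbb I\{F(X)>\sqrt n\}]\to0$. Hence also $\sum_iF_i^2\le(P_1F)\max_iF_i=o_p(1)$. Now apply Lemma \ref{lem:ineq} with $y_i=\operatorname{sgn}(w_i-1)F_i$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:quad}}
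\begin{proof}
On $B$ we have $g(x,\theta)=g(x,0)+J(x,\theta)\theta$, where $J(x,\theta)=\int_0^1\dot g(x,s\theta)\,ds$ is continuous in $\theta$ and bounded in norm by $H(x)$. Therefore, for every $w\in\mathcal W$,
\begin{equation}\label{eq:id}
\sqrt N\,P_wg(\cdot,\theta)=Z+\sum_i(w_i-1)z_i+\{P_wJ(\cdot,\theta)\}u.
\end{equation}
The nonrandom function $D(\cdot)=\E J(X,\cdot)$ is continuous, with $D(0)=D$ and $D(\vartheta)\vartheta=\E g(X,\vartheta)$. There is a constant $\kappa>0$ such that
\begin{equation}\label{eq:sep}
\|D(\vartheta)\vartheta\|\ge\kappa\|\vartheta\|\quad\text{for all }\vartheta\in B.
\end{equation}
Near $0$ this follows from Condition C. On the rest of $B$ it follows from compactness and the uniqueness of the root.

\emph{Lower bound.} Suppose that $\ell(\theta)=O_p(1)$, and take feasible weights with $L(w)=\ell(\theta)$. The left side of \eqref{eq:id} vanishes. Apply Lemmas \ref{lem:ineq} and \ref{lem:prob}(i) to the sum, and Lemma \ref{lem:prob}(ii) to $P_wJ$. This gives
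\[
\|Z+D(\theta)u\|\le\ell(\theta)^{1/2}+o_p(1)(1+\|u\|).
\]
By \eqref{eq:sep}, the left side is at least $\kappa\|u\|-\|Z\|$, so $u=O_p(1)$. It follows that $D(\theta)=D+o_p(1)$, and the same display yields $\|Z+Du\|^2\le\ell(\theta)+o_p(1)$.

\emph{Upper bound.} Suppose that $u=O_p(1)$. Put $v_i=N^{-1/2}\sum_jg(X_{ij},\theta)$ and $e_i=z_i-Z/n$. For any $t\in\R^r$, the numbers $w_i=1-e_i't$ sum to $n$. They satisfy the constraint $\sum_iw_iv_i=0$ exactly when
\begin{equation}\label{eq:lin}
\Big(\sum_iv_ie_i'\Big)t=\sum_iv_i.
\end{equation}
By Lemma \ref{lem:prob}(i), $\max_i\|e_i\|=o_p(1)$ and
\[
\sum_iz_ie_i'=\sum_ie_ie_i'=\sum_iz_iz_i'-ZZ'/n=I+o_p(1).
\]
Since $\sum_i\|v_i-z_i\|\le\|u\|P_1H=O_p(1)$, the matrix in \eqref{eq:lin} is also $I+o_p(1)$. The right side of \eqref{eq:lin} is $Z+Du+o_p(1)$, by \eqref{eq:id} and Lemma \ref{lem:prob}(ii) with unit weights. So, with probability tending to one, \eqref{eq:lin} has a solution, and $t=Z+Du+o_p(1)$. For this $t$ we have $\max_i|w_i-1|=o_p(1)$. Thus the weights are positive with probability tending to one, and
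\[
\ell(\theta)\le2\sum_i(w_i-1-\log w_i)=\{1+o_p(1)\}\sum_i(e_i't)^2=\|Z+Du\|^2+o_p(1).
\]
In particular $\ell(\theta)=O_p(1)$. Each hypothesis thus implies the other, and both bounds hold.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}
\begin{proof}
Let $u^*=-(D'D)^{-1}D'Z$, the least squares minimizer of $\|Z+Du\|$. Since $u^*=O_p(1)$, the point $u^*/\sqrt N$ lies within $N^{-1/3}$ of $0$ with probability tending to one. By the minimality of $\hat\theta$ and Lemma \ref{lem:quad},
\begin{equation}\label{eq:up}
\ell(\hat\theta)\le\|Z+Du^*\|^2+o_p(1)=O_p(1).
\end{equation}

Next, $\hat\theta\in B$ with probability tending to one. This needs proof only in case (b). There, Lemma \ref{lem:prob}(ii) with $f=g$ and the optimal weights at $\hat\theta$ shows that the function $\E g(X,\cdot)$ is $o_p(1)$ at $\hat\theta$. This function is continuous on the compact set $\Theta$ and vanishes only at $0$, so $\hat\theta=o_p(1)$.

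Hence Lemma \ref{lem:quad} applies to $\hat\theta$. With $\hat u=\sqrt N\hat\theta$, Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
\ell(\hat\theta)=\|Z+Du^*\|^2+\|D(\hat u-u^*)\|^2+o_p(1).
\end{equation}
Comparison with \eqref{eq:up} shows that $D(\hat u-u^*)=o_p(1)$. By Condition C, $\hat u=u^*+o_p(1)$, which converges in distribution to $\mathcal N(0,(D'D)^{-1})=\mathcal N(0,V)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}
\begin{proof}
Let $\Pi=D(D'D)^{-1}D'$, an orthogonal projection of rank $p$. Lemma \ref{lem:quad} at $\theta=0$, and \eqref{eq:pyth} with $\hat u=u^*+o_p(1)$, give
\[
\ell(0)=\|Z\|^2+o_p(1),\qquad \ell(\hat\theta)=\|(I-\Pi)Z\|^2+o_p(1).
\]
The difference is $\|\Pi Z\|^2+o_p(1)$. All three limits follow from $Z\dto\mathcal N(0,I_r)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}
\begin{proof}
Standardize each sample separately, and let $Z_x,D_x$ and $Z_y,D_y$ be the resulting sums and Jacobians. Put
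\[
u=\sqrt{N_2}\,(\theta-\theta_{x0}),\qquad
Z=\begin{pmatrix}Z_x\\ Z_y\end{pmatrix},\qquad
D=\begin{pmatrix}\sqrt c\,D_x\\ D_y\end{pmatrix}.
\]
Then $Z\dto\mathcal N(0,I_{2p})$ by independence, and $D$ has rank $p$. Both terms of $\ell_x(\theta)+\ell_y(\theta+\pi_0)$ are nonnegative. By Lemma \ref{lem:quad} for each term, this sum is $O_p(1)$ if and only if $u=O_p(1)$, and it then equals $\|Z+Du\|^2+o_p(1)$. Hence \eqref{eq:up} and \eqref{eq:pyth} hold for the sum and its minimizer over $B$. The minimum is therefore $\|(I-\Pi)Z\|^2+o_p(1)$, where $I-\Pi$ has rank $2p-p=p$.
\end{proof}

\end{document}
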